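\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}
\usepackage{mathptmx,amssymb}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sym}{\mathbb S}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathfrak B}
\newcommand{\dbar}{\bar d}

\title{The structural angle of a spike:\\ a short proof by counting zeros}
\author{Claude}
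\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Farn\`e's exact formula for the \emph{structural angle} between an equal-magnitude spike and the symmetric matrices of bounded off-diagonal degree. The lower bound counts the zeros that such a matrix must have on the support of the spike. The bound is attained because a zero can always be moved from a row with a surplus to a row with a shortfall. The argument covers all parameters at once, with no explicit graph construction and no distinction of parities. It also describes the nearest residuals at every spike strength and extends to some non-diagonal backgrounds.
\end{abstract}

\section{Introduction}

A low-rank matrix may also be sparse, which is the basic obstacle to identifying a low-rank-plus-sparse decomposition \citep{Chandrasekaran2011}. \citet{Farne2026a} measures how much of a weak factor escapes every sparse explanation by a structural angle. His Theorem~4.7 evaluates this angle exactly. For a factor with loadings of equal magnitude on $k$ variables, a diagonal background, and residuals with at most $\dbar\le k-1$ nonzero off-diagonal entries in each row,
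\begin{equation}\label{eq:main}
\kappa^2=\frac{2\lceil kg/2\rceil}{k^2},\qquad g=k-1-\dbar .
\end{equation}
We regard this as the main theorem of that paper: its equal-angle examples and its conjectured detection rates are built on it. The only other statement labelled a theorem there, a $b$-matching formula for the distance, already has a two-line proof, which we recall for completeness.

The original proof of \eqref{eq:main} first describes the tangent cone at an arbitrary background and turns the angle into a $b$-matching problem. It then constructs an optimal support in four cases, using circulant graphs, an antipodal matching and a Hamiltonian cycle. The revised version \citep{Farne2026b} follows the same route, and we know of no other proof in the literature. We count the zeros of the residual instead, and replace the construction by one exchange.

The graph-theoretic ingredients are not new. Graphs on $k$ vertices with minimum degree $g$ and $\lceil kg/2\rceil$ edges appear in \citet{Harary1962}; his construction depends on parities, as does the inductive construction of nearly regular graphs by \citet{Ganesan2018}. Moving one end of an edge is the edge rotation of \citet{Chartrand1985}. Its use to level degrees is a standard idea, found in \citet[Theorem~1]{Nikiforov2006} and, for connected graphs, in \citet[Theorem~4.2]{BairdTiba2010}. Nikiforov's theorem implies Lemma~\ref{lem:move} below. We need only a one-sided bound on the degrees, and prove it directly. Our contribution is the resulting self-contained proof of \eqref{eq:main}.

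\paragraph{Results and organisation.}
\begin{enumerate}[leftmargin=1.5em]
\item Section~\ref{sec:setting} recalls the competing class and the angle.
\item Section~\ref{sec:spike} contains the entire proof of \eqref{eq:main} (Lemma~\ref{lem:move} and Theorem~\ref{thm:spike}). It uses no outside result.
\item Section~\ref{sec:further} is supplementary. It lists the nearest residuals (Corollary~\ref{cor:nearest}), extends the formula to backgrounds with nearly constant support slack (Proposition~\ref{prop:slack}) and recalls the $b$-matching formula (Proposition~\ref{prop:bmatch}).
\end{enumerate}

\paragraph{Notation.}
We write $\Sym^p$ for the real symmetric matrices of order $p$, $\|\cdot\|_F$ and $d_F$ for the Frobenius norm and distance, and $[x]_+$ for the positive part of $x$. An edge is a two-element subset of $[p]=\{1,\dots,p\}$, and $\deg_E(i)$ counts the members of an edge set $E$ that contain $i$. For $A\in\Sym^p$, $\supp A$ is the set of edges $\{i,j\}$ with $A_{ij}\ne0$. For an edge set $H$, the matrix $A^H$ is obtained from $A$ by setting the entries $(i,j)$ and $(j,i)$ to zero for each $\{i,j\}\in H$.

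\section{Bounded residual degree and the structural angle}\label{sec:setting}

For an integer $\dbar\ge0$ put
\[
\cB_{\dbar}=\{E:\ \deg_E(i)\le\dbar\ \text{for all}\ i\in[p]\},\qquad
\cS_{\dbar}=\{S\in\Sym^p:\ \supp S\in\cB_{\dbar}\}.
\]
This is the rank-zero class $\mathfrak M_{\le0}$ of \citet[Section~4]{Farne2026a}. It puts no constraint on the diagonal, and it is closed because it consists of finitely many coordinate subspaces.

\begin{definition}
Let $S_0\in\cS_{\dbar}$. The \emph{tangent cone} $\Tan_{\cS_{\dbar}}(S_0)$ consists of the limits of sequences $A_n\in\Sym^p$ such that $S_0+t_nA_n\in\cS_{\dbar}$ for some $t_n\downarrow0$. The \emph{structural angle} of a nonzero $h\in\Sym^p$ at $S_0$ is
\[
\kappa(S_0,h)=d_F\big(h,\Tan_{\cS_{\dbar}}(S_0)\big)\big/\|h\|_F .
\]
\end{definition}

\section{The exact angle by counting zeros}\label{sec:spike}

In the following lemma, $H$ will be the set of positions where the spike is replaced by zero.

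\begin{lemma}[moving a zero]\label{lem:move}
Let $K$ have $k$ elements and let $g$ be an integer with $0\le g\le k-1$. There is a set $H$ of $m=\lceil kg/2\rceil$ edges inside $K$ such that $\deg_H(i)\ge g$ for all $i\in K$.
\end{lemma}

\begin{proof}
Since $g\le k-1$, we have $m\le\binom k2$. Among all sets of $m$ edges inside $K$, let $H$ minimise the \emph{shortfall} $\sum_{i\in K}[g-\deg_H(i)]_+$. Suppose that $\deg_H(j)<g$ for some $j\in K$. The degrees add up to $2m\ge kg$, so $\deg_H(i)>g$ for some $i$. As $i$ has larger degree than $j$, and the edge $\{i,j\}$, if present, counts for both, some third vertex $l$ is joined to $i$ but not to $j$. Replace $\{l,i\}$ by $\{l,j\}$. The degree of $j$ rises, that of $i$ remains at least $g$, and the others are unchanged. The shortfall has decreased, a contradiction.
\end{proof}

\begin{theorem}[{\citealp[Theorem~4.7]{Farne2026a}}]\label{thm:spike}
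Let $K\subseteq[p]$ have $k$ elements, and let $v\in\mathbb R^p$ satisfy $|v_i|=k^{-1/2}$ on $K$ and $v_i=0$ elsewhere. Let $0\le\dbar\le k-1$ and $g=k-1-\dbar$. For every diagonal $S_0\in\Sym^p$, the spike $h=vv^\top$ satisfies
\[
\kappa(S_0,h)^2=\frac{2\lceil kg/2\rceil}{k^2}=\frac gk+O(k^{-2}).
\]
\end{theorem}

\begin{proof}
For $t>0$ we have $\supp(S_0+tA)=\supp A$. The tangent cone is therefore the closure of $\cS_{\dbar}$, which is $\cS_{\dbar}$. Since $\|h\|_F=1$, it follows that $\kappa(S_0,h)=d_F(h,\cS_{\dbar})$. Put $m=\lceil kg/2\rceil$.

Given $A\in\cS_{\dbar}$, let $H$ be the set of edges inside $K$ on which $A$ vanishes. Each $i\in K$ lies in at least $k-1-\dbar=g$ of them, so $2|H|\ge kg$ and $|H|\ge m$. Each edge of $H$ accounts for two entries of $h-A$ of magnitude $1/k$, whence
\begin{equation}\label{eq:count}
\|h-A\|_F^2\ \ge\ \frac{2|H|}{k^2}\ \ge\ \frac{2m}{k^2}.
\end{equation}
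Conversely, take $H$ from Lemma~\ref{lem:move}. Every row of $h^H$ has at most $k-1-g=\dbar$ nonzero off-diagonal entries, so $h^H\in\cS_{\dbar}$, and $\|h-h^H\|_F^2=2m/k^2$. The error term follows from $0\le2m-kg\le1$.
\end{proof}

\begin{remark}[comparison with the original proof]
Theorem~4.7 of \citet{Farne2026a} depends on five preparatory statements there. Lemmas~3.3 and~4.1, Proposition~4.4 and Corollary~4.5 reduce the angle to a graph problem. They have other uses in that paper, but here the identity $\supp(S_0+tA)=\supp A$ and the count \eqref{eq:count} suffice. Lemma~4.6 solves the graph problem separately for $\dbar=k-1$, for even $\dbar$, for odd $\dbar$ with even $k$, and for odd $\dbar$ with odd $k$. These cases come from asking for a graph with cyclic structure. Lemma~\ref{lem:move} fixes only the number of edges and needs only that the average degree is at least $g$, so they do not arise. Finally, counting zeros yields the ceiling in \eqref{eq:main} directly, without the parity argument that converts $\binom k2-\lfloor k\dbar/2\rfloor$ into it.
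\end{remark}

\section{Nearest residuals and other backgrounds}\label{sec:further}

\subsection{The margin at every strength}

\begin{corollary}\label{cor:nearest}
Under the assumptions of Theorem~\ref{thm:spike}, for every real $t\ne0$,
\[
d_F(S_0+th,\cS_{\dbar})=|t|\,\kappa(S_0,h).
\]
The nearest points are exactly the matrices $S_0+th^H$, where $H$ is a set of $\lceil kg/2\rceil$ edges inside $K$ with $\deg_H(i)\ge g$ for all $i\in K$.
\end{corollary}

\begin{proof}
The map $A\mapsto S_0+tA$ carries $\cS_{\dbar}$ onto itself and multiplies distances by $|t|$. Both inequalities in \eqref{eq:count} are equalities precisely when $A=h^H$ and $|H|=m$.
\end{proof}

For even $k$ and $g=1$, these sets $H$ are the perfect matchings of $K$. This recovers the $(k-1)!!$ branches of \citet[Proposition~4.8(i)]{Farne2026a}.

\subsection{Nearly constant support slack}

Now let $\dbar\ge0$ and let $S_0\in\cS_{\dbar}$ have support $E_0=\supp S_0$. Following \citet{Farne2026a}, call $c_i=\dbar-\deg_{E_0}(i)$ the \emph{support slack} of $i$. We keep $K$ and $h$ from Theorem~\ref{thm:spike}.

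\begin{proposition}\label{prop:slack}
Suppose that no edge of $E_0$ lies inside $K$, and that any two of the numbers $g_i=[k-1-c_i]_+$, $i\in K$, differ by at most one. Then
\[
\kappa(S_0,h)^2=\frac{2m}{k^2},\qquad m=\Big\lceil\frac12\sum_{i\in K}g_i\Big\rceil .
\]
\end{proposition}

\begin{proof}
We first check that $A$ is tangent at $S_0$ if and only if $E_0\cup\supp A\in\cB_{\dbar}$, as in \citet[Proposition~4.4]{Farne2026a}. This condition gives $S_0+tA\in\cS_{\dbar}$ for all $t$, so it is sufficient. It is necessary because, when $A_n\to A$ and $t_n\downarrow0$, the support of $S_0+t_nA_n$ eventually contains $E_0\cup\supp A$.

A tangent matrix therefore vanishes on at least $g_i$ edges inside $K$ at each $i\in K$, and \eqref{eq:count} holds with the present $m$. Conversely, $h^H$ is tangent whenever $H$ lies inside $K$ and $\deg_H(i)\ge g_i$ for all $i\in K$. To find such an $H$ with $m\le\binom k2$ edges, minimise $\sum_{i\in K}[g_i-\deg_H(i)]_+$ over the sets of $m$ edges inside $K$. If $\deg_H(j)<g_j$, the degree sum gives an $i$ with $\deg_H(i)\ge g_i+1\ge g_j>\deg_H(j)$. The exchange in the proof of Lemma~\ref{lem:move} is then available and lowers the shortfall, a contradiction.
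\end{proof}

\begin{example}[a difference of two is too large]
Take $p=5$, $\dbar=2$, $K=\{1,2,3\}$ and $E_0=\{\{1,4\},\{1,5\}\}$, so that $(g_1,g_2,g_3)=(2,0,0)$. Every tangent matrix vanishes on $\{1,2\}$ and $\{1,3\}$. Hence $\kappa^2\ge4/9$, whereas the formula would give $2/9$.
\end{example}

\subsection{Distances for general matrices}

When the entries have unequal magnitudes, the zeros must be weighed rather than counted. The next statement and its proof are Farn\`e's, and we claim no simplification of them. The algorithmic assertion uses the same published result as the original: in a finite graph with rational edge weights and nonnegative integer capacities $b_i$, an edge set of maximum weight subject to $\deg_E(i)\le b_i$ for all $i$ can be found in polynomial time \citep[Chapter~33]{Schrijver2003}.

\begin{proposition}[{\citealp[Theorem~4.2]{Farne2026a}}]\label{prop:bmatch}
For $Y\in\Sym^p$ and $w_{ij}=2Y_{ij}^2$,
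\[
d_F(Y,\cS_{\dbar})^2=\sum_{i<j}w_{ij}-\max_{E\in\cB_{\dbar}}\sum_{\{i,j\}\in E}w_{ij}.
\]
For rational $Y$ this number can be computed in polynomial time. For the norm $p^{-1}\|\cdot\|_F$ the same holds with weights $p^{-2}w_{ij}$.
\end{proposition}

\begin{proof}
Let $E\in\cB_{\dbar}$ and let $H$ consist of all the other edges. If $\supp A\subseteq E$, then $\|Y-A\|_F^2\ge\sum_{\{i,j\}\in H}w_{ij}$, with equality for $A=Y^H$. Minimising over $E$ gives the formula, and the quoted result applies with $b_i=\dbar$. The last assertion follows by scaling.
\end{proof}

\section{Scope and remaining problems}

Theorem~\ref{thm:spike} has the hypotheses and the conclusion of the original statement. Proposition~\ref{prop:slack} leaves out backgrounds with active edges inside $K$, where the edge created by the exchange may be one of them. All our arguments are deterministic. They determine the angle and the nearest branches, but do not settle the detection rates conjectured by \citet[Section~6]{Farne2026a}.

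\end{document}
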